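\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbbm 1}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fr}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathrm{Tr}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Online learning of any class of quantum objects\\ from one bit per round}
\author{Claude}
\date{Autonomous unpublished manuscript}

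\begin{document}
\maketitle

\begin{abstract}
A learner runs a quantum object, such as a channel or a multi-turn strategy, once per round against a co-object chosen by an adaptive adversary with classical memory. It is told only its loss, a single bit. Let $d$ be the size of the object's Choi matrix. We show that a learner with quantum memory has pseudo-regret $O(\sqrt{dT\ln(MT)})$ against any $M$ objects, and $O(d\sqrt{T\ln T})$ against any compact convex class, in both cases up to an additive term $\mathrm{poly}(d)\ln T$. The first bound is essentially that of the classical Exp4 algorithm with $d$ arms. At long horizons it is optimal up to logarithms for fully separable states of qubits and for polynomial-size circuits. For states, effects, channels, interactive measurements, strategies with a nontrivial last message, measuring strategies and co-strategies, and Gram matrices, we show that the minimax pseudo-regret is $d\sqrt T$, up to logarithms, whenever $T\ge d^3$. For these classes and horizons, it rises to $d^{3/2}\sqrt T$ if the learner keeps only classical data between rounds.
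\end{abstract}

\section{Introduction}

Tomography learns a quantum object from experiments, provided that the object stays fixed and that failed experiments cost nothing. Online learning drops both assumptions. Aaronson, Chen, Hazan, Kale and Nayak \cite{ACH} showed that quantum states can be learned in an adversarial environment. Bansal, George, Ghosh, Sikora and Zheng \cite{BGG} extended this to compact convex sets of positive semidefinite matrices, and hence to effects, channels, strategies and many other objects. Raza, Caro, Eisert and Khatri \cite{RCEK} treated structured classes of processes.

These algorithms receive a classical description of the adversary's \emph{co-object} after every round. An experiment provides much less. A party who runs a protocol against an unknown opponent, or classifies an unknown state, finds out only whether it succeeded. We ask whether the generality of \cite{BGG} survives with this feedback, and at what cost.

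\subsection{Bandit feedback and its application to quantum objects}

\subsubsection{Related work}

Born's rule is linear in a $d\times d$ Choi matrix, so the problem can be treated as a linear bandit in dimension $d^2$. The algorithm of \cite{BCK} then gives regret $O(d\sqrt{T\ln M})$ against $M$ objects and $O(d^2\sqrt{T\ln T})$ against a general class. For comparison, Exp4 \cite{ACFS} competes with $M$ distributions over $d$ classical arms with regret $O(\sqrt{dT\ln M})$.

The closest work is on bandit PCA, where the objects are real pure states and the learner sees its expected loss. Kot{\l}owski and Neu \cite{KN} obtained $O(d^{3/2}\sqrt{T\ln T})$ with the log-determinant regularizer. Blanchard, Ostrovskii and Saha \cite{BOS} proved this optimal up to logarithms against adaptive adversaries, when the rank of the losses is unrestricted. Lumbreras, Haapasalo and Tomamichel \cite{LHT} studied measurements of a fixed unknown state, with regret $O(d^2\sqrt T\ln T)$ for general action sets. None of these learners keeps quantum information between rounds. In state tomography, doing so lowers the copy complexity from order $d^3$ \cite{CHL} to order $d^2$ \cite{HHJ,OW}.

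\subsubsection{The setting}

We represent objects as $n$-turn strategies in the sense of Gutoski and Watrous \cite{GW}, with inputs $\mathcal X_1,\dots,\mathcal X_n$ and outputs $\mathcal Y_1,\dots,\mathcal Y_n$, some possibly trivial. Their Choi matrices have size $d=\prod_i\dim\mathcal X_i\dim\mathcal Y_i\ge2$ and trace $A=\prod_i\dim\mathcal X_i$. Section~\ref{sec:apps} puts each example of \cite{BGG} in this form. A \emph{class} is a compact convex set $\K$ of such matrices that contains a positive definite one. For the upper bounds the last condition costs nothing, since we may restrict to the span of the supports.

In round $t\in\{1,\dots,T\}$, where $T\ge2$, the adversary chooses a two-outcome measuring co-strategy. The learner interacts with it once and is told the outcome $b_t\in\{0,1\}$, which is its loss. If the learner runs $X$, then $\Pr[b_t=1]=\ip{E_t}{X}$, where $E_t\ge0$ is the co-object. The matrix $E_t$ is never revealed. Throughout, \emph{regret} means the pseudo-regret
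\[
\Reg=\E\sum_{t=1}^Tb_t-\min_{X\in\K}\E\sum_{t=1}^T\ip{E_t}{X}.
\]
The adversary may use all classical data from earlier rounds, including the learner's coins and measurement results. It keeps no quantum memory between rounds.

A learner is \emph{proper} if, given its classical data, it always runs an element of $\K$. It has \emph{classical memory} if it keeps only classical data between rounds. Such a learner may still use entanglement within a round and measure after hearing $b_t$.

\subsection{Main results}

Let $M$ be the least number of elements of $\K$ whose convex hull contains, for each $X\in\K$, a point $X'$ with $|\ip E{X-X'}|\le1/T$ for all co-objects $E$. The letters $C,c$ denote positive absolute constants.

\begin{theorem}[Any class]\label{thm:main}
Let $m=\min\{\ln(MT),\,d\ln T\}$. Every class $\K$ has a proper learner, storing at most $d^3$ registers of dimension $d$, with
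\[
\Reg\le C\bigl(\sqrt{dmT}+d^{13}m\bigr).
\]
\end{theorem}

The leading term improves the linear bandit bounds by factors of about $\sqrt d$ for finite classes and $d$ for general ones. It does not depend on the number of turns, the trace of the objects or the norm of the co-objects.

The additive term can be made much smaller for a \emph{slice}, by which we mean a class that is the intersection of the positive semidefinite cone with an affine subspace.

\begin{theorem}[Shorter horizons]\label{thm:slice}
Every slice has a proper learner with
\[
\Reg\le C\bigl(d\sqrt{T\ln T}\,\ln^2d+d^{5/2}\ln T\,\ln^4d\bigr).
\]
\end{theorem}

The lower bounds require the class to extend in many directions around its center.

\begin{definition}\label{def:thick}
A class is \emph{thick} if there is a real subspace $\mathcal V$ of Hermitian matrices, with orthonormal basis $\{B_j\}$, such that $\dim\mathcal V\ge d^2/4$, the operator $\Xi=\sum_jB_j\otimes B_j$ has $\op\Xi\le2$, and $\frac Ad(\id+V)\in\K$ whenever $V\in\mathcal V$ and $\op V\le1$.
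\end{definition}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\K$ be thick.
\begin{enumerate}
\item[(a)] For every learner, proper or not, some fixed co-object forces $\Reg\ge c\min\{T,\,d\sqrt{T/\ln d}\}$.
\item[(b)] For every learner with classical memory, some adaptive adversary forces $\Reg\ge c\min\{T,\,d^{3/2}\sqrt T\}$.
\end{enumerate}
\end{theorem}

The learners keep a purification of the object they run. A loss steers this register into a state that encodes $E_t$, and many such registers are then measured jointly. Three difficulties arise.

\paragraph{Challenge \#1: The stored states differ.} Each register comes from a different co-object. To compete with $M$ objects, we also need the error along each of them, which a bound on the total variance does not give.

\paragraph{Solution \#1: A Laplace transform.} We use the unbiased estimator of Pelecanos, Spilecki, Tang and Wright \cite{PSTW}, which comes from a pretty good measurement as in \cite{HHJ}. They computed its second moment on identical copies. Lemma~\ref{lem:meas} bounds its Laplace transform on arbitrary product states. We then split the error into a part that obeys the variance bound of Exp4 and a part that does not grow with the number of registers. Entropy controls the first part and a log-determinant the second. Hybrid regularizers of this kind appear in \cite{BCL}.

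\paragraph{Challenge \#2: Joint measurements cause delay.} The hypothesis is frozen while the registers accumulate. In the usual analysis, a delay of $N$ rounds multiplies the stability term by $N$, which removes the gain.

\paragraph{Solution \#2: Betting at a random time.} The learner measures at a random round, after the adversary has committed to that round's co-object. It then plays a greatly exaggerated update for one round, which we call a \emph{bet}. Since the loss is linear, this has the same expected effect as updating in every round. It plays the role of the optimistic step of \cite{RS}.

\paragraph{Challenge \#3: A quantum learner needs no estimate.} It may produce a good object without knowing a description of one, so tomography lower bounds do not apply directly.

\paragraph{Solution \#3: Integration by parts.} Under a Gaussian prior, the learner's advantage becomes a sum of correlations between its current output and earlier fair coins. Strong subadditivity bounds this sum.

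\subsubsection{Regret bounds for particular objects}

The following minimax rates hold up to factors polylogarithmic in $d$ and $T$. Section~\ref{sec:apps} gives formal statements.

\paragraph{Example \#1: Unrestricted objects.} For states, effects, channels, interactive measurements, strategies with a nontrivial last message, measuring strategies and co-strategies, and Gram matrices, the rate is $d\sqrt T$ when $T\ge d^3$. With classical memory it is $d^{3/2}\sqrt T$. For effects, interactive measurements, strategies and co-strategies, $d\sqrt T$ is the upper bound that \cite{BGG} derives from full descriptions of the co-objects.

\paragraph{Example \#2: Structured objects.} For fully separable states of qubits, mixtures of stabilizer states, and mixtures of polynomial-size unitary circuits, the rate is $\sqrt{dT}$ when $T\ge d^{25}$. For stabilizer states, classical memory forces regret at least $cd\sqrt T$.

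\subsubsection{Limitations and future work}

Unlike \cite{BGG}, we treat only linear losses and pseudo-regret. We make no claim about gate complexity. The exponent $13$ has not been optimized, and even for slices we do not determine the regret for $d^2<T<d^3$. We show that $\sqrt{dmT}$ is nearly optimal when $m$ is polylogarithmic and when $m=d\ln T$, but not in between.

\subsection{Regret analysis}

Algorithm~\ref{alg:main} is the learner for Theorem~\ref{thm:main}. It works in epochs. Each epoch has a positive definite \emph{anchor} $\omega\in\K$, and for an object $X$ and a co-object $E$ we write
\[
\tilde X=\omega^{-1/2}X\omega^{-1/2},\qquad \tilde E=\omega^{1/2}E\omega^{1/2}.
\]
Thus $\ip{\tilde E}{\tilde X}=\ip EX\in[0,1]$ and $\Tr\tilde E\le1$.

\begin{algorithm}[ht]
\caption{Learning an arbitrary class}\label{alg:main}
\begin{algorithmic}[1]
\Require positive definite $X_1,\dots,X_M\in\K$ and $\eta,w>0$. Set $N=d^3$ and $\Gamma=0$.
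\While{rounds remain}
\State Let the distribution $\pi$ minimize $\ip\Gamma{\sum_i\pi_iX_i}+\sum_i\pi_i\ln\pi_i-w\ln\det\sum_i\pi_iX_i$.
\State Set $\omega=\sum_i\pi_iX_i$ and $\mathcal L=\{i:\Tr\tilde X_i\le dN\}$. Start an empty buffer.
\For{up to $N$ of the remaining rounds}
\If{a coin with probability $1/N$ of heads shows tails}
\State Run $\omega$ as in Lemma~\ref{lem:reg}. If the loss is $1$, add the register to the buffer.
\Else
\State Measure the buffer as in Lemma~\ref{lem:meas}, obtaining $Z$.
\State Run $\omega-4\eta N\sum_{i\in\mathcal L}\pi_i\ip{\tilde X_i-\id}{Z}(X_i-\omega)$ and leave the inner loop.
\EndIf
\EndFor
\State If the buffer is unmeasured, measure it to obtain $Z$. Add $\eta\,\omega^{-1/2}Z\omega^{-1/2}$ to $\Gamma$.
\EndWhile
\end{algorithmic}
\end{algorithm}

The stability term of an epoch has a part that is quadratic in the sum of the stored states, and so may grow like $N^2$. The expected profit of the bet cancels this part. What remains is linear in $N$. The details are in Section~\ref{sec:main}.

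\section{Preliminaries}

\subsection{Linear algebra notation and a net bound}

We write $\ip XY=\Tr(XY)$ for Hermitian matrices, and $\op\cdot$, $\fr\cdot$, $\tn\cdot$ for the operator, Frobenius and trace norms.

\begin{lemma}\label{lem:net}
Let $Y$ be a random Hermitian $d\times d$ matrix with $\E e^{\ip\Theta Y}\le e^d$ whenever $\fr\Theta\le\theta$. Let $P$ be a fixed orthogonal projection on the space of Hermitian matrices. Then $\E\exp(\theta\op{PY}/2)\le e^{6d}$.
\end{lemma}
\begin{proof}
The unit sphere of $\mathbb C^d$ has a $1/4$-net of size at most $9^{2d}$, and $\op{PY}\le2\max_v|\ip{P(vv^*)}Y|$ over this net. Since $\fr{P(vv^*)}\le1$, the expectation is at most $2\cdot9^{2d}e^d\le e^{6d}$.
\end{proof}

\subsection{Purified strategies}

\begin{lemma}\label{lem:reg}
A strategy $\omega$ can be run while keeping a $d$-dimensional register such that, against any co-object $E$, the outcome $1$ has probability $\Tr\tilde E$ and leaves the register in the state $\tilde E^{\mathrm T}/\Tr\tilde E$.
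\end{lemma}
\begin{proof}
By \cite{GW}, $\omega$ is implemented by a sequence of isometries whose composition $V$ has $\operatorname{vec}(V)$ purifying $\omega$ on the final memory. Purifications agree up to an isometry, so we may take $\operatorname{vec}(V)=\operatorname{vec}(\omega^{1/2})$. Observing an effect $F$ on the memory then corresponds to the measuring-strategy element $\omega^{1/2}F^{\mathrm T}\omega^{1/2}$. This occurs together with outcome $1$ with probability $\ip E{\omega^{1/2}F^{\mathrm T}\omega^{1/2}}=\ip{\tilde E^{\mathrm T}}F$.
\end{proof}

The learner undoes the transpose by transposing its POVM elements, so we omit it from now on. Every round uses fresh registers. Hence, given the classical record, the unmeasured registers are in a product state.

\subsection{Regularized follow-the-leader}

All our learners choose the anchor $\omega$ to attain $\Phi(\Gamma)=\min_X\{\ip\Gamma X+R(X)\}$ for some regularizer $R$. They start from $\Gamma=0$ and add $\eta\,\omega^{-1/2}Z\omega^{-1/2}$ after each epoch, where $Z$ is a bounded estimate. The \emph{stability term} of an epoch is
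\[
\Psi=\Phi(\Gamma_{\mathrm{old}})+\eta\Tr Z-\Phi(\Gamma_{\mathrm{new}}).
\]
Telescoping gives, for every $X$ in the domain of $R$,
\begin{equation}\label{eq:tele}
\sum_{\text{epochs}}\Bigl(\Tr Z-\frac\Psi\eta\Bigr)\le\sum_{\text{epochs}}\ip Z{\tilde X}+\frac{R(X)-\min R}\eta .
\end{equation}

Let $\psi(\delta)=\Tr\delta-\ln\det(\id+\delta)$. The Bregman divergence of $-\ln\det$ between $X$ and $\omega$ is $\psi(\tilde X-\id)$. For Hermitian $\delta>-\id$ and $h\ge-\id/2$,
\begin{equation}\label{eq:young}
\ip h\delta+\psi(\delta)\ge-\psi(h)\ge-\min\{\fr h^2,\tn h\}.
\end{equation}
The first inequality is $\Tr Y-d\ge\ln\det Y$ for $Y=(\id+h)^{1/2}(\id+\delta)(\id+h)^{1/2}$. The second is $x-\ln(1+x)\le\min\{x^2,|x|\}$ for $x\ge-1/2$.

\begin{lemma}\label{lem:logdet}
Let $R=-\ln\det$ on $\K$.
\begin{enumerate}
\item[(a)] If $h\ge-\id/2$ and $\ip{h-\eta Z}{\tilde X-\id}=0$ for all $X\in\K$, then $\Psi\le\min\{\fr h^2,\tn h\}$.
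\item[(b)] Suppose that in every epoch $\E Z=\E\sum_s\tilde E_s$ given the past, where $s$ ranges over the rounds of the epoch. Then
\[
\Reg\le1+\frac{d\ln T}\eta+\E\sum_{\text{epochs}}\Bigl(\sum_sb_s-\Tr Z+\frac\Psi\eta\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=\tilde X-\id$. By first-order optimality of $\omega$, the new objective at $X$ is at least $\Phi(\Gamma_{\mathrm{old}})+\psi(\delta)+\eta\Tr Z+\ip h\delta$. So (a) follows from \eqref{eq:young}. For (b), let $X_0$ minimize $R$ and apply \eqref{eq:tele} to $X'=(1-1/T)X+X_0/T$. This point has $R(X')-R(X_0)\le d\ln T$ and $\ip E{X'}\le\ip EX+1/T$.
\end{proof}

The argument of \cite{KN} now gives a baseline for every class.

\begin{proposition}\label{prop:base}
Every class has a proper learner with classical memory and $\Reg\le Cd^{3/2}\sqrt{T\ln T}$.
\end{proposition}
\begin{proof}
Use epochs of one round and run the anchor. After a loss, measure the register with the uniform rank-one POVM, obtain a unit vector $v$, and set $Z=(d+1)vv^*-\id$. Otherwise set $Z=0$. Then $\E Z=\tilde E$, $\Tr Z=b$, $Z\ge-\id$ and $\fr Z^2\le2d^2$. Lemma~\ref{lem:logdet} gives $\Reg\le1+d\ln T/\eta+2\eta d^2T$ for $\eta\le1/2$. Take $\eta=\frac12\sqrt{\ln T/(dT)}$.
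\end{proof}

\section{Quantum applications}\label{sec:apps}

\subsection{Learning unrestricted objects}

Each class below is a slice. We exhibit the subspace $\mathcal V$ that makes it thick.

\paragraph{States, channels and strategies.} Channels are one-turn strategies, and states are channels with trivial input. Suppose that $y=\dim\mathcal Y_n\ge2$, and let $\mathcal V$ be the kernel of $\Tr_{\mathcal Y_n}$. The linear constraints on a strategy involve only this partial trace, and $\frac Ad\id$ satisfies them. Here $\dim\mathcal V=(1-y^{-2})d^2$ and $\Xi=(\mathrm{SWAP}_{\mathcal Y_n}-\id/y)\otimes\mathrm{SWAP}$.

\paragraph{Effects, interactive measurements, and measuring strategies and co-strategies.} Such an object is a matrix $0\le X\le Q$, where $Q$ is a deterministic object. We run it as the strategy $X\oplus(Q-X)$, whose last message includes the outcome bit. This doubles the size of the matrix. A co-strategy is regarded as a strategy with one more turn and a trivial first input. Let $\mathcal V=\{G\oplus(-G):G=G^*\}$. Then $\dim\mathcal V=d^2/4$ and $\Xi=\frac12\sigma_z\otimes\sigma_z\otimes\mathrm{SWAP}$. For effects, the task is to guess the labels of an adversarial stream of single copies of states.

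\paragraph{Inner products of pure states.} We run the Gram matrix $G$ of $d$ unit vectors as the state $G/d$. Let $\mathcal V$ consist of the matrices with zero diagonal. Then $\dim\mathcal V=d^2-d$ and $\Xi=\mathrm{SWAP}-\sum_i|ii\rangle\langle ii|$.

\medskip
Theorems~\ref{thm:slice} and~\ref{thm:lower} and Proposition~\ref{prop:base} give the following.

\begin{corollary}
For each of these classes and $T\ge d^3$, the minimax regret lies between $cd\sqrt{T/\ln d}$ and $Cd\sqrt T\ln T\ln^4d$. Among learners with classical memory, it lies between $cd^{3/2}\sqrt T$ and $Cd^{3/2}\sqrt{T\ln T}$.
\end{corollary}

\subsection{Learning separable states and circuits}

\begin{corollary}
The following regrets are attainable, up to an additive $Cd^{14}\ln T$.
\begin{enumerate}
\item[(a)] Separable states on $\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_k}$: $\ C\sqrt{d(d_1+\dots+d_k)T\ln(kT)}$.
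\item[(b)] Mixtures of unitary channels on $k\ge2$ qubits made of $g\ge k$ two-qubit gates, where $d=4^k$: $\ C\sqrt{dgT\ln(gT)}$.
\item[(c)] Mixtures of $k$-qubit stabilizer states, where $d=2^k$: $\ C\sqrt{d(k^2+\ln T)T}$.
\end{enumerate}
In each case the minimax regret is at least $c\min\{T,\sqrt{dT}\}$. In case (c), it is at least $c\min\{T,d\sqrt T\}$ among learners with classical memory.
\end{corollary}
\begin{proof}
A net for each tensor factor gives $\ln M\le C(d_1+\dots+d_k)\ln(kT)$ in (a). A net for each gate gives $\ln M\le Cg\ln(gT)$ in (b). There are $2^{O(k^2)}$ stabilizer states. Now apply Theorem~\ref{thm:main}. The lower bounds follow from Proposition~\ref{prop:small}, because the classes contain the computational basis or the Pauli channels, and the stabilizer states form a $2$-design.
\end{proof}

\section{Measuring a buffer of distinct states}

\begin{lemma}\label{lem:meas}
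For every $k\ge0$ there is a measurement on $k$ registers of dimension $d$ whose outcome is a Hermitian matrix $Z$ with $Z\ge-d\id$, $\Tr Z=k$ and $\tn Z\le2d^2+k$. On any product state $\rho_1\otimes\dots\otimes\rho_k$, with $S=\sum_i\rho_i$,
\begin{equation}\label{eq:mgf}
\ln\E e^{\ip\Theta{Z-S}}\le d\Tr\Theta^2+2\Tr(S\Theta^2)\qquad\text{whenever }\op\Theta\le\tfrac12 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $W=GG^*$, where $G$ is a $d\times d$ matrix of independent standard complex Gaussians. The operator $D=\int W^{\otimes k}\,d\mu$ is positive definite and commutes with the $k$th tensor power of every unitary. By Schur--Weyl duality it commutes with the $k$th tensor power of every matrix. Measure the POVM $D^{-1/2}W^{\otimes k}D^{-1/2}\mu(dW)$.

Put $\Sigma=(\id-\Theta)^{-1}$. The substitution $G\mapsto\Sigma^{1/2}G$ gives $\int e^{\ip\Theta W}W^{\otimes k}\,d\mu=(\det\Sigma)^d\,\Sigma^{\otimes k}D$. The outcome therefore satisfies
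\[
\E e^{\ip\Theta W}=(\det\Sigma)^d\prod_{i=1}^k\ip{\rho_i}\Sigma .
\]
We have $\ln\det\Sigma\le\Tr(\Theta+\Theta^2)$ and $\Sigma\le\id+\Theta+2\Theta^2$. So \eqref{eq:mgf} holds with $W-d\id$ in place of $Z$.

The density of the outcome with respect to $\mu$ is homogeneous of degree $k$. Hence $\Tr W$ is a Gamma variable with mean $d^2+k$, independent of $W/\Tr W$. Output
\[
Z=(d^2+k)\frac W{\Tr W}-d\id=\E\Bigl[W-d\id\Bigm|\frac W{\Tr W}\Bigr].
\]
Jensen's inequality preserves \eqref{eq:mgf}, and the other properties follow from the formula for $Z$.
\end{proof}

Let $U=Z-S$, and let $\Pi$ project onto the eigenspaces of $S$ with eigenvalue at most $d$. We split the error as
\[
U_0=\Pi U\Pi,\qquad U_1=U-U_0 .
\]
This splitting is used only in the analysis, so the learner need not know $\Pi$.

\begin{lemma}\label{lem:split}
We have $\E U=0$ and $\E\fr U^2\le2d^3+4dk$. Moreover:
\begin{enumerate}
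\item[(a)] $\E\fr{U_0}^2\le6d^3$, and $\ln\E e^{\ip\Theta{U_0}}\le3d\fr\Theta^2$ whenever $\fr\Theta\le1/2$.
\item[(b)] $\E\fr{U_1}^2\le8dk$, and for every Hermitian $X$,
\[
\E\ip X{U_1}^2\le8\Tr(SX^2),\qquad \ip X{U_1}^2\le\tfrac2d\fr U^2\Tr(SX^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Work in an eigenbasis of $S$, with eigenvalues $r_i$. Expanding \eqref{eq:mgf} at $\Theta=0$ gives $\E U=0$ and
\begin{equation}\label{eq:cov}
\E\ip\Theta U^2\le\sum_{i,j}2(d+r_i+r_j)|\Theta_{ij}|^2 .
\end{equation}
In particular $\E|U_{ij}|^2\le2(d+r_i+r_j)$. This is at most $6d$ on the entries kept in $U_0$. The entries kept in $U_1$ have $r_i+r_j>d$, so there it is at most $4(r_i+r_j)$. Summing gives the three Frobenius bounds. The rest of (a) is \eqref{eq:mgf} applied to $\Pi\Theta\Pi$.

Finally, $\ip X{U_1}=\ip\Theta U$ for $\Theta=X-\Pi X\Pi$, and
\[
d\fr\Theta^2\le\sum_{i,j}(r_i+r_j)|\Theta_{ij}|^2\le2\Tr(SX^2).
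\]
The last two claims follow from \eqref{eq:cov} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Lower bounds}

The adversaries in this section send half of a maximally entangled state at every turn and keep everything else. At the end of round $t$ they hold a $d$-dimensional register $\mathsf C_t$, whose state is $X/A$ if the learner runs $X$. They measure $\{\frac12(\id+\sigma V)\}_{\sigma=\pm1}$ for some Hermitian $V$ with $\op V\le1$, and declare a loss when $\sigma=1$. We call this the test $V$. Its co-object is $(\id+V)/(2A)$.

For a learner with classical memory, condition on the past and on its coins for the current round. The probability of $\sigma$ together with the learner's own result $o$ is
\begin{equation}\label{eq:like}
\tfrac12\ip{\id+\sigma V}{J_{o|\sigma}},
\end{equation}
where the matrices $J_{o|\sigma}\ge0$ do not depend on $V$. For continuous results we read this as a density. We write $J_t$ for the state of $\mathsf C_t$ given the record of earlier rounds. It is a function of that record alone.

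\subsection{Thick classes}

The following argument is in the spirit of the van Trees bounds of Gill and Massar \cite{GM}. Let $H=\sum_jh_jB_j$ with independent $h_j\sim\mathcal N(0,1/d)$. Elements of $\mathcal V$ are traceless, since all objects have trace $A$. Put
\[
a=480,\qquad \chi(H)=\max\{0,\,1-\op H/a\},\qquad J_H=\frac1d\Bigl(\id-\frac H{\op H}\Bigr).
\]
By thickness, $AJ_H\in\K$. For a matrix-valued function $\tau$ of $H$, let $\dv\tau=\sum_j\partial\ip{B_j}\tau/\partial h_j$.

\begin{lemma}\label{lem:stein}
Let $\tau$ be a polynomial function of $H$. Suppose that $\tau\ge0$, $\Tr\tau\le1$ and $|\dv\tau|\le\Delta$ whenever $\op H\le a$. Then
\[
\E\bigl[\chi(H)\ip H{\tau(H)-J_H}\bigr]\ge\frac4a-\frac\Delta d .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:net} with $\theta=d$ gives $\E\op H\le12$. Also $(\E\fr H)^2\ge\dim\mathcal V\,(\E|h_1|)^2\ge d/(2\pi)$. By Cauchy--Schwarz, the nonnegative variable $-\ip H{J_H}=\fr H^2/(d\op H)$ has mean at least $1/(24\pi)\ge6/a$. Inserting $\chi$ lowers this mean by at most $\E\fr H^2/(ad)\le1/a$.

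Gaussian integration by parts gives $\E[\chi\ip H\tau]=d^{-1}\E[\chi\dv\tau+\partial_{\tau'}\chi]$, where $\tau'$ is the projection of $\tau$ onto $\mathcal V$. Since $\op{\tau'}\le\fr\tau\le1$, we have $|\partial_{\tau'}\chi|\le1/a$. So this expectation is at least $-\Delta/d-1/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\varepsilon\le1/(4a)$, fix $H$ with $\op H\le a$, and use the test $\varepsilon H$ in every round. The state $\tau_t(H)$ of $\mathsf C_t$ is affine in each earlier test, and
\[
\Reg\ge\frac\varepsilon2\sum_t\ip H{\tau_t(H)-J_H}.
\]

Call round $s$ \emph{blank} if the adversary keeps $\mathsf C_s$ unmeasured and announces a fair sign $\sigma_s$. The derivative of the effect $\frac12(\id+\sigma\varepsilon H)$ in $h_j$ is $\frac12\sigma\varepsilon B_j$. The product rule therefore gives
\[
\dv\tau_t=\varepsilon\sum_{s<t}\langle\sigma_s\Xi_{st}\rangle_{s},
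\]
where $\Xi_{st}$ acts on $\mathsf C_s\mathsf C_t$ and $\langle\cdot\rangle_s$ is the expectation when round $s$ alone is blank.

To the learner, the test $\varepsilon H$ is an equal mixture of a blank round and the test $2\varepsilon H$. Choose a uniformly random set $\mathcal B\subseteq\{1,\dots,t-1\}$ of blank rounds, and use the test $2\varepsilon H$ in the others. Conditioning on $s\in\mathcal B$ reproduces $\langle\cdot\rangle_s$. Hence
\[
\dv\tau_t=2\varepsilon\,\E_{\mathcal B}\sum_{s\in\mathcal B}x_s,
\]
where $x_s$ is the expectation of $\sigma_s\Xi_{st}$ given $\mathcal B$.

Fix $\mathcal B$. Let $\mathsf F_s$ consist of the registers $\mathsf C_u$ with $u\le s$ and the signs $\sigma_u$ with $u<s$, for $u\in\mathcal B$. The sign $\sigma_s$ is independent of $\mathsf F_s$ when it is drawn, and later operations do not change their joint state. Pinsker's inequality and $\op\Xi\le2$ give, in terms of quantum mutual information,
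\[
x_s^2\le8\,I(\mathsf C_t\mathsf F_s:\sigma_s)=8\,I(\mathsf C_t:\sigma_s\mid\mathsf F_s).
\]
By the chain rule and strong subadditivity, these conditional informations sum to at most the mutual information between $\mathsf C_t$ and all blank registers and signs. That is at most $2\ln d$. So $\sum_sx_s^2\le16\ln d$, and $|\dv\tau_t|\le8\varepsilon\sqrt{T\ln d}$.

Take $\varepsilon=\min\{1,d/\sqrt{T\ln d}\}/(4a)$. Lemma~\ref{lem:stein} gives $\E[\chi(H)\Reg]\ge\varepsilon T/a$. Since $0\le\chi\le1$, some $H$ with $\op H\le a$ has $\Reg\ge\varepsilon T/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
As in \cite{BOS}, the adversary reacts to the learner's choices. Let $\Pi_t$ project onto the eigenspaces of $J_t$ with eigenvalue above $2a^2/d$. Use the test $\varepsilon(H+a\Pi_t)$, where $\varepsilon\le1/(4a)$ and $\op H\le a$.

Put $J_t'=J_t(\id-\Pi_t)$, so that $\fr{J_t'}^2\le2a^2/d$. Since $H+a\id\ge0$, we have $\ip{H+a\Pi_t}{J_t}\ge\ip H{J_t'}$. Since $\Tr\Pi_t\le d/(2a^2)$ and $J_H\le2\id/d$, we have $a\ip{\Pi_t}{J_H}\le1/a$. With $\tau_t(H)=\E J_t'$, it follows that
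\[
\Reg\ge\frac\varepsilon2\sum_t\Bigl(\ip H{\tau_t(H)-J_H}-\frac1a\Bigr).
\]

By \eqref{eq:like}, $\tau_t$ is a polynomial in $H$. The gradient $g_t$ in $H$ of the log-likelihood of the first $t-1$ rounds is a sum of martingale differences. Each has Frobenius norm at most $2\varepsilon$, because the tests have norm at most $1/2$. Thus
\[
|\dv\tau_t|=|\E\ip{g_t}{J_t'}|\le2\varepsilon\sqrt T\sqrt{2a^2/d}\le3a\varepsilon\sqrt{T/d}.
\]
Take $\varepsilon=\min\{1,d^{3/2}/\sqrt T\}/(3a^2)$. Lemma~\ref{lem:stein} again gives $\E[\chi(H)\Reg]\ge\varepsilon T/a$.
\end{proof}

For effects, $J_t\le4\id/d$ and so $\Pi_t=0$. In that case a fixed co-object already forces the bound in (b).

\subsection{Small classes}

\begin{proposition}\label{prop:small}
If $\K$ contains $d$ objects with orthogonal supports, its minimax regret is at least $c\min\{T,\sqrt{dT}\}$. If $\K$ is a class of states containing a projective $2$-design, its minimax regret among learners with classical memory is at least $c\min\{T,d\sqrt T\}$.
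\end{proposition}
\begin{proof}
For the first claim, the adversary measures $\mathsf C_t$ in the basis given by the supports. On result $i$ it declares a loss with probability $\mu_i$. Given all earlier results and losses, the learner's state does not depend on $\mu$. The learner thus defines a policy for the $d$-armed Bernoulli bandit. Every such policy has regret at least $c\min\{T,\sqrt{dT}\}$ for some $\mu$ \cite{ACFS}.

For the second claim, draw $v$ from the design and use the test $-\varepsilon vv^*$, with $\varepsilon=\min\{1/2,d/(4\sqrt T)\}$. By \eqref{eq:like}, a round's likelihood ratio against the test $0$ is $1\pm\varepsilon v^*\rho v$, for a state $\rho$ determined by the record. We have $\E_v(v^*\rho v)^2\le2/d^2$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. So the relative entropy of the record under the test $0$ with respect to the true record averages at most $2\varepsilon^2T/d^2\le1/8$. Pinsker's inequality gives $\E\,v^*J_tv\le1/d+1/4\le3/4$. The average regret is therefore at least $\varepsilon T/8$.
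\end{proof}

\section{Regret when learning an arbitrary class}\label{sec:main}

We may assume $T\ge d$, since $\Reg\le T$. If $m=\ln(MT)$, set $(w,\nu)=(1/d,d)$. Otherwise set $(w,\nu)=(d,1)$. Let
\[
\eta=\min\bigl\{\nu^{-1}\sqrt{dm/T},\ 10^{-3}d^{-12}\bigr\},\qquad\gamma=\eta/w\le\eta\nu .
\]
Let $X_0$ maximize the determinant on $\K$. First-order optimality gives $\Tr(X_0^{-1}X)\le d$ on $\K$. Take the $M$ objects in the definition of $M$, replace each $X$ by $(1-\gamma)X+\gamma X_0$, and run Algorithm~\ref{alg:main} on the results. Every anchor then satisfies $\omega\ge\gamma X_0$, so
\begin{equation}\label{eq:frame}
\Tr\tilde X_i\le d/\gamma,\qquad\sum_i\pi_i\tilde X_i=\id,\qquad\sum_{i\notin\mathcal L}\pi_i\le1/N .
\end{equation}
The last inequality is Markov's.

The bet lies in $\K$. To see this, let $u_i=4\eta N\ip{\tilde X_i-\id}Z$ for $i\in\mathcal L$, and $u_i=0$ otherwise. Then $|u_i|\le4\eta N\cdot2dN\cdot3N\le1/2$. The bet is the mixture of the $X_i$ with weights $\pi_i(1-u_i+\sum_j\pi_ju_j)$, which are nonnegative and sum to $1$.

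Fix an epoch and condition on the past. Number its rounds $s=1,\dots,N$, with $\tilde E_s=0$ and $b_s=0$ once it has ended. Let $\E_s$ condition on everything up to the adversary's choice in round $s$. Let $Y_s$ be the state stored in that round, or $0$ if none is. By Lemma~\ref{lem:reg},
\begin{equation}\label{eq:unb}
\E_sY_s=(1-1/N)\tilde E_s .
\end{equation}
Write $S_s=Y_1+\dots+Y_s$ and $S=S_N$, and define
\[
\Var(Y)=\sum_i\pi_i\ip{\tilde X_i-\id}Y^2,\qquad
Q(Y,Y')=\sum_{i\in\mathcal L}\pi_i\ip{\tilde X_i-\id}Y\ip{\tilde X_i-\id}{Y'} .
\]
Then $Q(Y,Y)\le\Var(Y)\le\sum_i\pi_i\ip{\tilde X_i}Y^2$. Since $\ip{\tilde X_i}{\tilde E_s}\in[0,1]$,
\begin{equation}\label{eq:one}
\E_s\Var(Y_s)\le\frac{\sum_i\pi_i\ip{\tilde X_i}{\tilde E_s}^2}{\Tr\tilde E_s}\le1,
\end{equation}
where the fraction is read as $0$ if $\tilde E_s=0$.

\begin{lemma}[Profit of the bet]\label{lem:bet}
$(1-1/N)\,\E\sum_sb_s\le\E\Tr Z-2\eta\,\E Q(S,S)+2\eta N$.
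\end{lemma}
\begin{proof}
If the learner bets in round $s$, its estimate has conditional mean $S_{s-1}$, and $E_s$ is already fixed. Hence $\E_sb_s=\Tr\tilde E_s-4\eta Q(\tilde E_s,S_{s-1})$. Multiply by $1-1/N$, use \eqref{eq:unb}, and sum over $s$. The claim follows from \eqref{eq:one}, $\Tr Z=\Tr S$, and
\[
2\sum_sQ(Y_s,S_{s-1})=Q(S,S)-\sum_sQ(Y_s,Y_s).\qedhere
\]
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
$\E\Psi\le2\eta^2\,\E Q(S,S)+C\eta^2\nu N$.
\end{lemma}
\begin{proof}
Suppose that $Z=Z'+Z''$, where $\eta\ip{\tilde X_i-\id}{Z'}\ge-1$ for all $i$ and $\eta\fr{Z''}\le w/2$. The minimizer $\pi$ has full support. For another distribution $\pi'$, put $\delta=\sum_i\pi_i'\tilde X_i-\id$. By optimality of $\pi$, the new objective at $\pi'$ is at least
\[
\Phi(\Gamma_{\mathrm{old}})+\eta\Tr Z+\bigl[\eta\ip{Z'}\delta+\mathrm{KL}(\pi'\|\pi)\bigr]+\bigl[\eta\ip{Z''}\delta+w\psi(\delta)\bigr].
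\]
By the Gibbs variational principle, the first bracket is at least $-\ln\sum_i\pi_i\exp(-\eta\ip{\tilde X_i-\id}{Z'})$. We bound this using $e^{-x}\le1-x+x^2$ for $x\ge-1$, and bound the second bracket by \eqref{eq:young}. The result is
\begin{equation}\label{eq:two}
\Psi\le\eta^2\Var(Z')+\eta^2\fr{Z''}^2/w .
\end{equation}
We use two splittings. In both, $\fr{Z''}\le\fr U\le4N$, so the condition on $Z''$ holds.

\emph{The case $w=d$.} Take $Z'=S$ and $Z''=U$. This is allowed because $\ip{\tilde X_i-\id}S\ge-N$. Lemma~\ref{lem:split} gives $\E\fr U^2\le6dN$, so $\E\Psi\le\eta^2\E\Var(S)+6\eta^2N$.

\emph{The case $w=1/d$.} Consider the event that a register is stored in some round with $\Tr\tilde E_s<1/(dN)$. It has probability at most $1/d$ and is decided before the buffer is measured. On this event use the previous splitting. The second term of \eqref{eq:two} then contributes at most $6\eta^2dN$ to $\E\Psi$.

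Off this event, take $Z'=S+U_1$ and $Z''=U_0$. Here $\ip{\tilde X_i}S\le dN^2$, and $\Tr\tilde X_i\le1/\eta$ by \eqref{eq:frame}. Positivity of $\tilde X_i$ gives
\begin{equation}\label{eq:key}
\Tr(S\tilde X_i^2)\le\Tr(\tilde X_i)\ip{\tilde X_i}S .
\end{equation}
Lemma~\ref{lem:split}(b) therefore yields $|\ip{\tilde X_i}{U_1}|\le6N^2/\sqrt\eta$ for all $i$. Averaging over $\pi$ gives the same bound for $|\Tr U_1|$. Hence $\eta\ip{\tilde X_i-\id}{Z'}\ge-\eta N-12N^2\sqrt\eta\ge-1$, and \eqref{eq:two} applies.

Now $\Var(Z')\le2\Var(S)+2\Var(U_1)$. By \eqref{eq:unb}, $\E\ip{\tilde X_i}S\le N$. So Lemma~\ref{lem:split} and \eqref{eq:key} give
\[
\E\Var(U_1)\le8N\sum_i\pi_i\Tr\tilde X_i=8dN,\qquad \E\fr{U_0}^2/w\le6d^4=6dN .
\]

In both cases, then, $\E\Psi\le2\eta^2\E\Var(S)+C\eta^2\nu N$. It remains to compare $\Var$ with $Q$. Write $S=\bar S+(S-\bar S)$ with $\bar S=\sum_s\E_sY_s$. We have $|\ip{\tilde X_i-\id}{\bar S}|\le N$ for every $i$. Orthogonality of martingale differences and \eqref{eq:one} give $\E\Var(S-\bar S)\le N$. By \eqref{eq:frame},
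\[
\E[\Var(S)-Q(S,S)]\le2N^2\sum_{i\notin\mathcal L}\pi_i+2N\le4N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:bet} and~\ref{lem:stab} show that every epoch satisfies
\[
(1-1/N)\,\E\sum_sb_s\le\E[\Tr Z-\Psi/\eta]+C\eta\nu N .
\]
Every epoch but the last contains a bet or has $N$ rounds. The expected number of epochs is thus at most $2T/N+1$. By \eqref{eq:unb}, $\E\ip Z{\tilde X}=(1-1/N)\E\sum_s\ip{E_s}X$ for each fixed $X$.

The regularizer has range at most $\ln M+wd\ln(1/\gamma)$. The class lies in the unit ball of the seminorm $\sup_E|\ip E\cdot|$ on a space of real dimension $d^2$, so $M\le(3T)^{d^2}$. For either choice of $(w,\nu)$, the range is therefore at most $Cdm/\nu$.

Every $X\in\K$ agrees with a mixture of the $X_i$ to within $\gamma+1/T$ on all co-objects. Applying \eqref{eq:tele} to that mixture gives
\[
\Reg\le C\Bigl(\frac{dm}{\nu\eta}+\eta\nu(T+N)\Bigr)+\gamma T+1\le C'\bigl(\sqrt{dmT}+d^{13}m\bigr).\qedhere
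\]
\end{proof}

\section{Shorter horizons for slices}

Algorithm~\ref{alg:main} needs a very small $\eta$ because its bet is large. Algorithm~\ref{alg:slice} instead places many small bets, using estimates arranged in a binary tree as in private counting \cite{DNPR}. It ends an epoch early when an estimate is large. We show that the profit of the bets pays for the extra measurements this causes.

Let $L=\lceil\log_2d^2\rceil+1$. In this section $N=2^{L-1}$, so $d^2\le N<2d^2$. For $0\le j<L$, the \emph{blocks of level $j$} divide $[N]=\{1,\dots,N\}$ into consecutive intervals of length $2^j$. A \emph{left block} $I$ is the first half of a larger block, and $I'$ denotes the second half. A block of level $j$ has weight $w_I=L-1-j$.

Let $P$ be the orthogonal projection onto the span of $\{\tilde X-\id:X\in\K\}$. For a small absolute constant $c_1$, assume $\eta\le c_1L^{-4}d^{-3/2}$, and put
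\[
p=\frac1{2L},\qquad\Lambda=\frac1{16\eta L^2}\ge1 .
\]

\begin{algorithm}[ht]
\caption{One epoch for a slice}\label{alg:slice}
\begin{algorithmic}[1]
\State Let $\omega$ minimize $\ip\Gamma X-\ln\det X$ on $\K$. Start an empty buffer for each level.
\For{$s=1,\dots,N$, while rounds remain}
\State Let $H_s=\sum w_I\hat S_I$, summed over the left blocks $I$ with $s\in I'$.
\State With probability $1/2$, run $\omega^{1/2}(\id-32\eta PH_s)\omega^{1/2}$.
\State Otherwise run $\omega$ and, if the loss is $1$, put the register in a uniformly random buffer.
\State For each block $I$ ending at $s$, measure its level's buffer to get $Z_I$, and set $\hat S_I=Z_I/p$.
\State If one of these has $\fr{P\hat S_I}>\Lambda$, call the epoch \emph{cut} and leave the loop.
\EndFor
\State Measure the top buffer if it is unmeasured. With $Z=\hat S_{[N]}$, add $\eta\,\omega^{-1/2}Z\omega^{-1/2}$ to $\Gamma$.
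\end{algorithmic}
\end{algorithm}

A measured buffer is emptied. The sum $H_s$ has at most one block from each level, and each has passed the test. So $32\eta\op{PH_s}\le32\eta\Lambda L^2/2=1$. Since $\K$ is a slice, the bet lies in $\K$.

Fix an epoch and condition on the past. If it ends early, pad it with rounds that have $\tilde E_s=0$, and measure the remaining buffers on schedule. This defines $\hat S_I$ for every block. Let $\bar S_I=\sum_{s\in I}\tilde E_s$.

\begin{lemma}\label{lem:noise}
We can write $\hat S_I-\bar S_I=F_I+G_I$ so that the variables
\[
\alpha=\max_I\op{PF_I},\qquad\beta^2=\sum_I\fr{G_I}^2,\qquad\zeta=\max_I\op{P(\hat S_I-\bar S_I)}
\]
satisfy $\E\alpha^2\le CL^2d^2$, $\E\beta^2\le CL^2d^3$ and $\E\exp(p\zeta/(8\sqrt d))\le e^{8d}$.
\end{lemma}
\begin{proof}
Let $S_I$ be the sum of the states measured for block $I$, and split $Z_I-S_I=U_0+U_1$ as in Lemma~\ref{lem:split}. Set $F_I=U_0/p$ and $G_I=U_1/p+(S_I/p-\bar S_I)$. The bracket is a sum of $|I|$ martingale differences, each with mean squared Frobenius norm at most $1/p$. Also $\E\Tr S_I\le p|I|$. Hence $\E\fr{G_I}^2\le18d|I|/p$, and $\sum_I|I|=LN$ gives the bound on $\beta$.

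There are fewer than $4d^2\le e^{2d}$ blocks. Lemma~\ref{lem:split}(a) and Lemma~\ref{lem:net} with $\theta=1/2$ give $\E e^{p\alpha/4}\le e^{8d}$, which implies the bound on $\alpha$.

Finally, \eqref{eq:mgf} and Hoeffding's lemma, applied to each martingale difference, give
\[
\ln\E e^{\ip\Theta{Z_I-p\bar S_I}}\le(d+3N)\fr\Theta^2\le d\qquad\text{whenever }\fr\Theta\le\frac1{4\sqrt d}.
\]
Apply Lemma~\ref{lem:net} and sum over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
Let $W_j$ be the sum of $\fr{P\bar S_I}^2$ over the blocks of level $j$, and let $W=\sum_jW_j$. Every block satisfies
\begin{equation}\label{eq:block}
\fr{P\hat S_I}^2\le2W+2(\sqrt d\,\alpha+\beta)^2,
\end{equation}
and the last term has mean at most $CL^2d^3$.

\emph{Profit of the bets.} We have $\E Z=\E\bar S_{[N]}$ and $\E\sum_sb_s=\E\Tr Z-16\eta\,\E g$, where
\[
g=\sum_{I\text{ left}}w_I\ip{P\bar S_{I'}}{P\hat S_I}.
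\]
With $\bar S_I$ in place of $\hat S_I$, this sum equals
\[
\frac12\sum_{j=0}^{L-2}(L-1-j)(W_{j+1}-W_j)=\frac12(W-LW_0),
\]
and $W_0\le N$. Since $\tn{\bar S_{I'}}\le|I|$, the term $F_I$ contributes at least $-L|I|\alpha$. The term $G_I$ contributes at least $-\frac14\fr{P\bar S_{I'}}^2-L^2\fr{G_I}^2$. By Lemma~\ref{lem:noise},
\begin{equation}\label{eq:gain}
\E g\ge\E\bigl[W/4-LN-L^2N\alpha-L^2\beta^2\bigr]\ge\E W/4-CL^4d^3 .
\end{equation}

\emph{Stability.} The rounds before the last played round form at most $L-1$ blocks, all of which passed the test. Thus
\[
\op{PZ}\le\zeta+1+(L-1)(\Lambda+\zeta)\le L(\Lambda+\zeta).
\]
If $\zeta\le1/(4\eta L)$, then $\eta\op{PZ}\le1/2$, and Lemma~\ref{lem:logdet}(a) with $h=\eta PZ$ gives $\Psi\le\eta^2\fr{PZ}^2$.

Otherwise take $h=\eta Z$. It satisfies $h\ge-2\eta Ld\,\id\ge-\id/2$, so $\Psi\le\eta\tn Z\le8\eta Ld^2$. Put $x=1/(64\eta L^2\sqrt d)$, which is at least $16d$ when $c_1$ is small. By Lemma~\ref{lem:noise}, this case has probability at most $e^{8d-x}\le2/x$. Together with \eqref{eq:block}, we obtain
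\begin{equation}\label{eq:psi}
\E\Psi\le2\eta^2\E W+C\eta^2L^4d^3 .
\end{equation}

\emph{Summing over epochs.} By \eqref{eq:block}, $\Lambda^2\Pr[\text{cut}]\le2\E W+CL^2d^3$. Combining this with \eqref{eq:gain} and \eqref{eq:psi} gives
\[
\E\Bigl[\sum_sb_s-\Tr Z+\frac\Psi\eta\Bigr]\le-2\eta\,\E W+C\eta L^4d^3\le\eta\bigl(C_1L^4d^3-\Lambda^2\Pr[\text{cut}]\bigr).
\]
The constant $C_1$ does not change when $c_1$ is decreased. Choose $c_1$ so that $\Lambda^2\ge C_1L^4d^3$. The right side is then at most $C_1\eta L^4d^3\Pr[\text{not cut}]$. At most $T/N+1$ epochs are not cut, so Lemma~\ref{lem:logdet}(b) gives
\[
\Reg\le1+\frac{d\ln T}\eta+C_1\eta L^4(dT+d^3).
\]
Taking $\eta=\min\{L^{-2}\sqrt{\ln T/T},\ c_1L^{-4}d^{-3/2}\}$ completes the proof.
\end{proof}

\end{document}
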